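# POLYNOMIAL PIVOT DISTANCES IN DYNAMIC LINEAR PROGRAMS WITH FIXED MATRICES, BOUNDED STATES AND A FEASIBILITY MARGIN

Claude

*Autonomous unpublished manuscript*

## PREFACE

The effort spent by a simplex method on a dynamic model is the cost of one iteration multiplied by the number of iterations. Propoi and Krivonozhko showed that the first factor can be made linear in the length of the planning period. This paper concerns the second factor. It bounds the least number of pivots separating two basic feasible controls, under assumptions of controllability, boundedness and strict feasibility.

## ABSTRACT

Consider a dynamic linear programming (DLP) problem with $T$ steps and any fixed number of state variables. Let its matrices be rational and fixed, independently of time and of $T$, with a control constraint matrix of full row rank. Suppose that states and controls are bounded, and that some feasible control satisfies all inequalities with a positive margin, both uniformly in $T$.

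We prove that any two basic feasible controls are then joined by $O(T^3)$ edges of the feasible polyhedron if the right-hand sides are integers, and by $O(T^4)$ edges if they are arbitrary real numbers. The exponents do not depend on the number of states. For a rational time-invariant system with a compact constraint set that is gradually relaxed, at most one value of the relaxation is feasible for every $T$ without having such a margin.

The results follow from a bound for time-varying systems that can be steered back to a reference trajectory. The data are not perturbed. The paths preserve feasibility, but need not improve the performance index at each pivot.

## INTRODUCTION

The dynamic simplex method [1] represents a basis of a DLP problem by $T$ local bases. By Theorem 10.1 of [1], at most $n$ columns are carried from one step to the next, where $n$ is the dimension of the state. For fixed dimensions an iteration therefore costs $O(T)$ operations. The number of iterations is not estimated there.

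No pivot rule can need fewer iterations than the distance from the initial vertex to an optimal one in the graph of the feasible polyhedron. Whether such distances are always polynomial is the polynomial Hirsch conjecture. The bound of Kalai and Kleitman [2] and its refinements [3,4,5] give $T^{O(\log T)}$ for DLP problems of fixed dimensions.

Polynomial bounds are known when all minors of an integer constraint matrix are small [6], or when all normal cones are wide [7]. However, the minors of a dynamic problem generally grow exponentially with $T$, even for constant matrices, and we assume nothing about normal cones. Other polynomial bounds concern a randomly perturbed polyhedron [8], or steps that need not follow edges [9].

Here we obtain a polynomial bound from assumptions customary in control theory. Theorem 4.1 is the general estimate. Theorem 5.1 applies it to controllable systems with bounded states and a strictly feasible control. For constant matrices the required controllability is automatic, which gives Theorem 6.1. We know of no earlier polynomial bound for this class.

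The proof passes through feasible controls that are far from basic. Each is represented by two sequences of partial basic controls, one built forward in time and one backward. A short window travels along the planning period, undoing one sequence ahead of it and building the other behind it. Every position of the window defines a face whose dimension is bounded independently of $T$.

Several ingredients are borrowed. The dimension count is that of [1, Theorem 10.1]. The successive reduction of a solution to a basic one is in the manner of Bárány and Grinberg [10]. Changing a trajectory in a moving window recalls the method of local variations [11], and the description of controllability by joining trajectories is that of Willems [12]. Inside each face we use Larman's bound [13].

## 1. STATEMENT OF THE PROBLEM

We use the canonical form of [1], with a free term in the state equations.

**Problem 1.1** Maximize $ax(T)$ over controls $u=\{u(0),\dots,u(T-1)\}$ and trajectories $x=\{x(0),\dots,x(T)\}$ subject to

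$$x(t+1)=A(t)x(t)+B(t)u(t)+g(t),\qquad x(0)=x^0, \tag{1.1}$$

$$G(t)x(t)+D(t)u(t)=f(t), \tag{1.2}$$

$$u(t)\ge 0\qquad (t=0,\dots,T-1). \tag{1.3}$$

Here $x(t)\in\mathbb R^n$ with $n\ge1$. The dimensions of $u(t)$ and $f(t)$ may depend on $t$. As in [1], the rows of each $D(t)$ are assumed linearly independent. We call $x^0,f,g$ the *right-hand sides*.

Let $N$ be the total number of control components, and put

$$d=\max_t\ \dim\ker D(t).$$

With $r$ controls and $m$ constraints at each step, $N=rT$ and $d=r-m$. We write $\|\cdot\|$ for the maximum norm, $I(z)$ for the set of indices of the nonzero components of $z$, and $\ln^+\lambda=\ln\max(1,\lambda)$.

After elimination of the states, the set of feasible controls is a polyhedron

$$\Omega=\{u\ge0:\ Wu=h\}.$$

The matrix $W$ is block triangular with diagonal blocks $D(t)$, so it has full row rank. The vertices of $\Omega$ are the *basic feasible controls*. We suppose that there are at least two.

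***Definition 1.1*** The *pivot distance* $\rho(u,v)$ between basic feasible controls $u$ and $v$ is the least number of edges in a path joining them in the graph of $\Omega$.

In a nondegenerate problem each edge corresponds to one change of basis. Degenerate problems are allowed throughout, and their bases are discussed in Section 8. The performance index plays no part in the estimates; in particular, $v$ may be an optimal basic control.

Let $\Delta(s,N)$ be the largest graph diameter of a pointed polyhedron of dimension at most $s$ with at most $N$ facets.

***Theorem 1.1*** *For $s,N\ge1$,*

$$\Delta(s,N)\le 2^sN\qquad\text{and}\qquad \Delta(s,N)\le N^{2+\log_2 s}. \tag{1.4}$$

The first inequality is a weakened form of Larman's bound [13]; see [14] for a version that covers unbounded polyhedra. The second is from [2].

***Definition 1.2*** Let $y'$ and $y$ be feasible controls with trajectories $x'$ and $x$, and let $k\ge1$. We say that $y'$ *can be switched to* $y$ *in $k$ steps* if, for every $t$ with $0<t<T-k$, some controls at steps $t,\dots,t+k-1$ take the system from $x'(t)$ to $x(t+k)$ and satisfy (1.2), (1.3).

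Every feasible control can be switched to itself.

***Definition 1.3*** Let $0<\delta\le1$. A feasible control $\bar u$ is a *$(k,\delta)$-reference control* for a feasible control $u$ if $\bar u+\delta(u-\bar u)$ can be switched to $\bar u$ in $k$ steps.

Only the fraction $\delta$ of the deviation from $\bar u$ has to be corrected. It may be impossible to switch $u$ itself to $\bar u$.

## 2. AUXILIARY PROBLEMS

We need two elementary properties of a polyhedron $\{z\ge0:Qz=q\}$.

(a) A point $z$ of it is a vertex if and only if $Qw=0$ and $I(w)\subseteq I(z)$ imply $w=0$.

(b) Let $\varphi$ be a linear function with nonnegative coefficients. For every point $z$ of the polyhedron there is a vertex $z'$ with $I(z')\subseteq I(z)$ and $\varphi(z')\le\varphi(z)$.

For (b), minimize $\varphi$ over the face on which all components outside $I(z)$ vanish.

Fix a feasible control $y$ with trajectory $x$. Each moment $t=0,\dots,T$ divides the problem into two parts.

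- The polyhedron $\Omega^-(t)$ consists of the controls at steps $0,\dots,t-1$ that are feasible from $x^0$ and, if $t<T$, end at $x(t)$.
- The polyhedron $\Omega^+(t)$ consists of the controls at steps $t,\dots,T-1$ that are feasible from the initial state $x(t)$.

Thus $\Omega^-(T)=\Omega^+(0)=\Omega$, while $\Omega^-(0)$ and $\Omega^+(T)$ contain only the empty control. Properties (a) and (b) apply to all these polyhedra.

***Definition 2.1*** A *forward sequence* for $y$ consists of vertices $\alpha_t$ of $\Omega^-(t)$, $t=0,\dots,T$, such that every component which is zero in $\alpha_t$ is also zero in $\alpha_{t+1}$.

A *backward sequence* for $y$ consists of vertices $\beta_t$ of $\Omega^+(t)$, $t=0,\dots,T$, such that every component which is zero in $\beta_{t+1}$ is also zero in $\beta_t$.

The terms $\alpha_T$ and $\beta_0$ are basic feasible controls of Problem 1.1.

***Lemma 2.1*** *Every feasible control $y$ has a backward sequence. For every linear function $\varphi$ with nonnegative coefficients, it also has a forward sequence with $\varphi(\alpha_T)\le\varphi(y)$.*

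*Proof* Evaluate $\varphi$ on a partial control by omitting the missing components. Suppose that $\alpha_t$ has been chosen with

$$\varphi(\alpha_t)\le\varphi\big(y(0),\dots,y(t-1)\big),$$

and that $t<T$. Since $\alpha_t$ ends at $x(t)$, the control $(\alpha_t,y(t))$ belongs to $\Omega^-(t+1)$. Apply (b) to it and call the resulting vertex $\alpha_{t+1}$. The zeros of $\alpha_t$ are retained, and the inequality holds for $t+1$.

In the same way, $(y(t),\beta_{t+1})$ belongs to $\Omega^+(t)$, and (b) yields $\beta_t$. ∎

## 3. TRANSFORMATION OF BASIC CONTROLS

Let $y'$ and $y$ be feasible controls. Take any forward sequence $\{\alpha_t\}$ for $y'$ and any backward sequence $\{\beta_t\}$ for $y$. Put

$$s=n+(k+1)d. \tag{3.1}$$

***Theorem 3.1*** *If $y'$ can be switched to $y$ in $k$ steps, then*

$$\rho(\beta_0,\alpha_T)\le T\,\Delta(s,N).$$

*Proof* If $T\le k$, then $\dim\Omega\le Td\le s$ and the assertion is immediate. Let $T>k$. For $t=0,\dots,T-k-1$ define

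$$S_t=I(\alpha_t)\ \cup\ \{\text{all indices at steps }t,\dots,t+k\}\ \cup\ I(\beta_{t+k+1}),$$

$$F_t=\{u\in\Omega:\ I(u)\subseteq S_t\}. \tag{3.2}$$

Each $F_t$ is a face of $\Omega$ with at most $N$ facets. We first bound its dimension.

***Lemma 3.1*** *The dimension of $F_t$ is at most $s$.*

*Proof* The difference $w$ of two feasible controls and the difference $\xi$ of their trajectories satisfy $\xi(0)=0$ and

$$\xi(\tau+1)=A(\tau)\xi(\tau)+B(\tau)w(\tau),\qquad G(\tau)\xi(\tau)+D(\tau)w(\tau)=0. \tag{3.3}$$

Let $V$ be the linear space of solutions of (3.3) with $\xi(0)=0$ and $I(w)\subseteq S_t$. It suffices to show that $\dim V\le s$.

Impose the condition $\xi(t)=0$. This lowers the dimension by at most $n$. The part of $w$ before step $t$ now satisfies the homogeneous equations of $\Omega^-(t)$, and its nonzero components lie in $I(\alpha_t)$. By (a), this part vanishes.

Since $\xi(t)=0$, we have $w(t)\in\ker D(t)$. The further condition $w(t)=0$ therefore lowers the dimension by at most $d$, and it implies $\xi(t+1)=0$. Repeat this at steps $t+1,\dots,t+k$.

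We now have $\xi(t+k+1)=0$. The remaining part of $w$ satisfies the homogeneous equations of $\Omega^+(t+k+1)$, and its nonzero components lie in $I(\beta_{t+k+1})$. By (a), it vanishes too.

Thus $V$ is reduced to zero with a loss of at most $n+(k+1)d$ dimensions. ∎

We return to the theorem. Every zero of $\beta_{k+1}$ is retained in $\beta_0$, so $\beta_0\in F_0$. Every zero of $\alpha_{T-k-1}$ is retained in $\alpha_T$, so $\alpha_T\in F_{T-k-1}$.

Next we show that consecutive faces meet. For $0<t<T-k$, let $\sigma_t$ be the controls at steps $t,\dots,t+k-1$ given by Definition 1.2. Put

$$p_t=(\alpha_t,\ \sigma_t,\ \beta_{t+k}).$$

Its first part leads from $x^0$ to $x'(t)$, its second leads from $x'(t)$ to $x(t+k)$, and its third is feasible from $x(t+k)$. Hence $p_t\in\Omega$.

The set $S_t$ contains $I(\alpha_t)$ and all indices at steps $t,\dots,t+k$. The nonzero components of $\beta_{t+k}$ at later steps lie in $I(\beta_{t+k+1})$. Therefore $p_t\in F_t$.

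The set $S_{t-1}$ contains $I(\beta_{t+k})$ and all indices at steps $t-1,\dots,t+k-1$. The nonzero components of $\alpha_t$ at earlier steps lie in $I(\alpha_{t-1})$. Therefore $p_t\in F_{t-1}$.

It follows that $F_{t-1}\cap F_t$ is a nonempty face, and by (b) it contains a vertex of $\Omega$. We can pass from $\beta_0$ to $\alpha_T$ through these vertices, using one path in each of the $T-k$ faces. Edges of a face are edges of $\Omega$, and by Lemma 3.1 each path needs at most $\Delta(s,N)$ of them. ∎

## 4. CONTROL VARIATION

We now move from a reference control towards a given basic feasible control $u$. Put

$$\varphi_u(z)=\sum_{(i,t)\notin I(u)}z_i(t),\qquad \theta(u)=\min_{z\ne u}\varphi_u(z), \tag{4.1}$$

where the minimum is over basic feasible controls. By (a), $u$ is the only feasible control at which $\varphi_u$ vanishes. Hence

$$\theta(u)\ge\mu>0,$$

where $\mu$ is the least positive component of any basic feasible control.

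Given $\bar u$ and $\delta$, let $J(u)$ be the least positive integer $J$ with

$$(1-\delta)^J\varphi_u(\bar u)<\theta(u).$$

Since $1-\delta\le e^{-\delta}$,

$$J(u)\le 1+\frac1\delta\,\ln^+\frac{\varphi_u(\bar u)}{\theta(u)}. \tag{4.2}$$

***Theorem 4.1*** *Let $u$ and $v$ be basic feasible controls of Problem 1.1, and let $\bar u$ be a $(k,\delta)$-reference control for both. Then*

$$\rho(u,v)\le 2\big(J(u)+J(v)-1\big)\,T\,\Delta\big(n+(k+1)d,\,N\big). \tag{4.3}$$

*Proof* Write $J=J(u)$ and consider the feasible controls

$$y_0=\bar u,\qquad y_j=u+(1-\delta)^j(\bar u-u)\quad(j=1,\dots,J). \tag{4.4}$$

By assumption, $y_1$ can be switched to $y_0$ in $k$ steps. Let $\sigma_t$ be the switching controls.

For $1\le j<J$ put $\lambda=(1-\delta)^j$. Then

$$y_j=\lambda y_0+(1-\lambda)u,\qquad y_{j+1}=\lambda y_1+(1-\lambda)u,$$

and the same relations hold for the trajectories. At steps $t,\dots,t+k-1$ take the controls $\lambda\sigma_t+(1-\lambda)u$. They lead from the state of $y_{j+1}$ at time $t$ to the state of $y_j$ at time $t+k$, and by convexity they satisfy (1.2), (1.3). Thus $y_{j+1}$ can be switched to $y_j$ in $k$ steps for every $j=0,\dots,J-1$.

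For each $y_j$ choose a backward and a forward sequence by Lemma 2.1, with $\varphi=\varphi_u$. Denote their terms $\beta_0$ and $\alpha_T$ by $b_j$ and $a_j$. Consider the basic feasible controls

$$b_0,\ a_1,\ b_1,\ a_2,\ \dots,\ b_{J-1},\ a_J. \tag{4.5}$$

Theorem 3.1 applies to $b_j$ and $a_{j+1}$ because $y_{j+1}$ can be switched to $y_j$. It applies to $a_j$ and $b_j$ because $y_j$ can be switched to itself. Hence

$$\rho(b_0,a_J)\le(2J-1)\,T\,\Delta(s,N).$$

By Lemma 2.1,

$$\varphi_u(a_J)\le\varphi_u(y_J)=(1-\delta)^J\varphi_u(\bar u)<\theta(u).$$

Therefore $a_J=u$.

The backward sequence for $\bar u$ does not depend on $u$, so the same $b_0$ serves for $v$. Adding the two estimates gives (4.3). ∎

***Consequence 4.1*** *Suppose that every basic feasible control can be switched in $k$ steps to one and the same feasible control. Then all pivot distances are at most $2^{s+1}NT$, with $s$ given by (3.1).*

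Indeed, in this case $\delta=1$ and $J(u)=J(v)=1$. For fixed $k$ and fixed dimensions the bound is $O(T^2)$, with arbitrary real, time-varying data.

## 5. CONTROLLABLE SYSTEMS

A reference control exists if the equations are controllable and the inequalities leave some room.

***Definition 5.1*** The system (1.1), (1.2) is *$(k,c)$-controllable* if the following holds for every solution $(w,\xi)$ of (3.3) with $\xi(0)=0$ and every $t$ with $0<t<T-k$. The equations (3.3) at steps $t,\dots,t+k-1$ have a solution that leads from $\xi(t)$ to the zero state and whose controls have norm at most $c\|\xi(t)\|$.

This property concerns only the matrices. No signs are prescribed, and only states reachable from zero have to be controlled.

***Definition 5.2*** Basic feasible controls $u,v$ satisfy the *margin condition* with constants $0<\eta\le H$ if there is a feasible control $\bar u$ such that:

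1. all components of $\bar u$ lie between $\eta$ and $H$;
2. the states of $\bar u$, $u$ and $v$ at times $t<T$ have norm at most $H$.

We write $\kappa=H/\eta$.

***Theorem 5.1*** *Let the system be $(k,c)$-controllable, and let $u,v$ satisfy the margin condition. Put $\theta=\min(\theta(u),\theta(v))$. Then*

$$\rho(u,v)\le 4\left(1+(1+2c\kappa)\ln^+\frac{NH}{\theta}\right)T\,\Delta\big(n+(k+1)d,\,N\big). \tag{5.1}$$

*Proof* Put $\delta=1/(1+2c\kappa)$. Let $x$ and $\bar x$ be the trajectories of $u$ and $\bar u$, and fix $0<t<T-k$.

The pair $(u-\bar u,\,x-\bar x)$ solves (3.3) with zero initial state, and $\|x(t)-\bar x(t)\|\le2H$. By Definition 5.1, some controls $w'$ of norm at most $2cH$ lead from $x(t)-\bar x(t)$ to zero in the homogeneous system.

At steps $t,\dots,t+k-1$ apply the controls $\bar u+\delta w'$. They lead from $\bar x(t)+\delta(x(t)-\bar x(t))$ to $\bar x(t+k)$ and satisfy (1.2). Their components are at least $\eta-2\delta cH\ge0$.

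Thus $\bar u$ is a $(k,\delta)$-reference control for $u$, and likewise for $v$. Both $\varphi_u(\bar u)$ and $\varphi_v(\bar u)$ are at most $NH$, so (5.1) follows from (4.2) and (4.3). ∎

## 6. PROBLEMS WITH FIXED MATRICES

We say that Problem 1.1 has *fixed matrices* if the same matrices $A,B,G,D$ occur at steps $0,\dots,T-2$, and neither these nor the matrices of the last step depend on $T$. The last step may differ from the others, so that inequalities on $x(T)$ can be included. The right-hand sides may vary arbitrarily with $t$ and $T$.

***Lemma 6.1*** *A system with fixed matrices is $(n,c)$-controllable, where $c$ depends only on $A,B,G,D$.*

*Proof* Since $D$ has full row rank, there is a matrix $K$ with $DK=-G$. Let the columns of $Z$ form a basis of $\ker D$. At steps $\tau\le T-2$, equations (3.3) are equivalent to

$$w(\tau)=K\xi(\tau)+Z\zeta(\tau),\qquad \xi(\tau+1)=\hat A\xi(\tau)+\hat B\zeta(\tau),$$

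where $\hat A=A+BK$, $\hat B=BZ$, and $\zeta(\tau)$ is unrestricted.

Let $R$ be the span of the columns of $\hat B,\hat A\hat B,\dots,\hat A^{n-1}\hat B$. By the Cayley–Hamilton theorem, $\hat AR\subseteq R$. Hence $\xi(0)=0$ implies $\xi(t)\in R$ for all $t<T$.

For $\xi\in R$ we have $\hat A^n\xi\in R$. We can therefore choose $\zeta_0,\dots,\zeta_{n-1}$, depending linearly on $\xi$, such that

$$\hat A^n\xi+\sum_{j=0}^{n-1}\hat A^{n-1-j}\hat B\zeta_j=0.$$

They lead from $\xi$ to zero in $n$ steps. The corresponding controls $w$ are fixed linear functions of $\xi$, which gives $c$. For $t<T-n$ the last step of the problem is not used. ∎

***Theorem 6.1*** *Let Problem 1.1 have fixed rational matrices. There is a constant $C$, depending only on these matrices, such that for every $T$ and all basic feasible controls $u,v$ satisfying the margin condition:*

*(i) if the right-hand sides are integers, then*

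$$\rho(u,v)\le C\kappa\,T^2\,(T+\ln^+H);$$

*(ii) if the right-hand sides are arbitrary real numbers, then*

$$\rho(u,v)\le C\kappa\,T^3\,(T+\ln\kappa).$$

*Proof* All implied constants depend only on the matrices. By Lemma 6.1 we may take $k=n$. Then $s$ is constant and $N=O(T)$. From (5.1), (1.4) and $\theta\ge\mu$ we obtain

$$\rho(u,v)=O\!\left(\kappa T^2\Big(1+\ln^+\frac{NH}{\mu}\Big)\right). \tag{6.1}$$

Collect the right-hand sides in a vector $b$. Clear the denominators in (1.1), (1.2), and regard these equations as a homogeneous system in the controls, the states $x(1),\dots,x(T)$ and $b$. It has $O(T)$ integer rows, each of bounded Euclidean length. By Hadamard's inequality, all its minors are at most $C_1^T$ in absolute value, for a constant $C_1\ge2$.

A basis of $W$, together with the state columns, is a basis of this system. By Cramer's rule, each control or state component of the corresponding basic solution has the form

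$$\ell(b)/q,\qquad 1\le q\le C_1^T. \tag{6.2}$$

Here $q$ is an integer, and $\ell$ is a linear form with integer coefficients of absolute value at most $C_1^T$.

*Case (i).* If $b$ is integral, then (6.2) gives $\mu\ge C_1^{-T}$. Substitution in (6.1) proves the assertion.

*Case (ii).* We replace the right-hand sides by others that give the same graph. Put $\kappa'=\lceil\kappa\rceil$. Regard $b$, $\bar u$, its trajectory $\bar x$, and $\eta$ as unknowns, $O(T)$ in number. Impose the following conditions.

1. For every basis of $W$, each form $\ell(b)$ belonging to a control component has the same sign (positive, zero or negative) as for the given data.
2. The pair $(\bar u,\bar x)$ satisfies (1.1), (1.2). Also $\eta>0$, the components of $\bar u$ lie between $\eta$ and $\kappa'\eta$, and $\|\bar x(t)\|\le\kappa'\eta$ for $t<T$.
3. For one chosen basis of $u$ and one of $v$, the states of the basic solutions at times $t<T$ have norm at most $\kappa'\eta$.

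These are homogeneous linear equations and weak or strict inequalities. After denominators are cleared, their coefficients are integers of absolute value at most $\Gamma=\kappa'C_1^T$. The given data satisfy them. By homogeneity, the system remains solvable when each strict inequality, written as "form $>0$", is replaced by "form $\ge1$".

A nonempty polyhedron in $p$ variables, with integer data bounded by $\Gamma$, contains a point of norm at most $(p\Gamma)^p$. To see this, apply Cramer's rule to independent equations defining a minimal face. Take such a point as the new data, and put $H'=\kappa'\eta$. Then

$$\ln^+H'=O\big(T(T+\ln\kappa')\big).$$

Every positive form in condition 1 is now at least 1. Hence (6.2) gives $\mu\ge C_1^{-T}$ for the new problem.

By condition 1, the basic feasible controls of the two problems have the same index sets $I(\cdot)$. Two distinct vertices are adjacent exactly when the columns of $W$ in the union of their index sets have a one-dimensional space of dependences. This does not involve $b$, so the two graphs coincide.

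By conditions 2 and 3, the vertices corresponding to $u$ and $v$ satisfy the margin condition with the constants $\eta$ and $H'$. Applying (6.1) to the new problem proves (ii). ∎

We now show how rarely the margin is missing in the usual time-invariant control problem.

**Problem 6.1** Find inputs $z(0),\dots,z(T-1)$ such that

$$x(t+1)=Ax(t)+Bz(t),\qquad x(0)=x^0,$$

$$Px(t)+Ez(t)\le e+\gamma\mathbf 1\qquad(t=0,\dots,T-1).$$

Here $A,B,P,E,e,x^0$ are fixed and rational, $\mathbf 1$ is the vector of ones, and $\gamma$ is a real parameter. The constraint set is assumed compact, in the sense that $Px+Ez\le0$ only for $x=0$, $z=0$.

***Consequence 6.1*** *There is a value $\gamma^*$, possibly infinite, with the following properties. If $\gamma<\gamma^*$, then Problem 6.1 is infeasible for all large $T$. If $\gamma>\gamma^*$, then its feasible polytope has diameter $O(T^4)$, and $O(T^3)$ when $\gamma$ is rational. The implied constants depend on the fixed data and on $\gamma$.*

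*Proof* Let $\gamma^*$ be the infimum of the values for which the problem is feasible for every $T$. If $\gamma<\gamma^*$, the problem is infeasible for some $T$, and hence for all larger $T$.

Let $\gamma>\gamma^*$. Take the slacks

$$u(t)=e+\gamma\mathbf 1-Px(t)-Ez(t)$$

as controls. Compactness implies that $E$ has independent columns. Choose a rational left inverse $E^+$, and a rational matrix $D$ with independent rows whose kernel is the range of $E$. The definition of $u(t)$ is then equivalent to

$$z(t)=E^+\big(e+\gamma\mathbf 1-Px(t)-u(t)\big),\qquad DPx(t)+Du(t)=D(e+\gamma\mathbf 1).$$

Substituting for $z(t)$ gives Problem 1.1 with fixed rational matrices and an affinely equivalent feasible set.

There is a $\gamma'<\gamma$ for which Problem 6.1 is feasible for every $T$. Its solutions, used at the value $\gamma$, have slacks at least $\eta=\gamma-\gamma'$. By compactness, all slacks and all states at times $t<T$ are bounded independently of $T$. Thus the margin condition holds for all pairs of vertices, with constants independent of $T$, and Theorem 6.1(ii) applies.

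If $\gamma$ is rational, the right-hand sides have a common denominator independent of $T$. After all variables are multiplied by it, Theorem 6.1(i) applies. ∎

## 7. GENERAL PROCEDURE

Let $u$, $v$ and a $(k,\delta)$-reference control $\bar u$ for both be given. Suppose that $T>k$; otherwise $\Omega$ itself has dimension at most $s$ and can be searched directly. The path of Theorem 4.1 is obtained as follows.

1. Set $y=\bar u$ and construct a backward sequence for $y$. Start at its term $\beta_0$.
2. Set $y'=y+\delta(u-y)$. Construct a forward sequence for $y'$ by Lemma 2.1, with $\varphi=\varphi_u$.
3. Find a vertex in each intersection $F_{t-1}\cap F_t$ of the faces (3.2). Pass from $\beta_0$ to $\alpha_T$ by shortest paths within these faces.
4. If $\alpha_T=u$, stop. Otherwise set $y=y'$ and construct a backward sequence for it. Pass from $\alpha_T$ to the new $\beta_0$ through the new faces (3.2), taken in reverse order. Return to stage 2.

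The same is done for $v$, with the same initial backward sequence, and the two paths are joined.

For rational data and fixed $s$, the procedure takes time polynomial in $1/\delta$ and the length of the input, including $\bar u$ and $\delta$. Indeed, (4.2) and Cramer's rule bound the number of repetitions by such a polynomial, so the controls (4.4) have polynomial length. Each required vertex is found by linear programming. A face has at most $(N+1)^s$ vertices, so its graph can be searched in polynomial time.

## 8. DEGENERACY

The estimates above count edges and do not assume nondegeneracy. They remain polynomial if every exchange of basic columns is counted. Let $M$ be the number of rows of $W$.

***Lemma 8.1*** *Any basis of $u$ can be transformed into any basis of $v$ by at most $(M+1)\rho(u,v)+M$ single exchanges, with all intermediate bases feasible.*

*Proof* Two bases of the same control both contain its nonzero components. By the exchange property, one is transformed into the other by at most $M$ exchanges that retain their common columns. The control does not change.

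Now let $u$ and $v$ be adjacent. The columns in $I(u)\cup I(v)$ have, up to a factor, the single dependence $u-v$. Extend them to $M+1$ columns of rank $M$. Deleting an index of $I(v)\setminus I(u)$ leaves a basis of $u$, and deleting an index of $I(u)\setminus I(v)$ leaves a basis of $v$. These bases differ by one exchange. Apply both observations along a shortest path. ∎

The exchanges that leave the control unchanged may use pivot elements of either sign.

## 9. EVALUATION OF THE BOUNDS

Consider nondegenerate problems with fixed rational matrices, integer right-hand sides, and a margin condition whose constants do not depend on $T$. Theorem 6.1 gives $O(T^3)$ changes of basis. With the estimates of [1, Section 10], carrying them out on the local bases takes $O(T^4)$ arithmetic operations. If $\theta(u)$ and $\theta(v)$ are at least a fixed negative power of $T$, then (5.1) gives $O(T^2\log T)$ changes.

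The dimensions affect only the constant, which contains the factor $2^{n+(n+1)d}$. The second inequality in (1.4) removes this factor, at the price of an exponent logarithmic in $n+(n+1)d$.

The assumptions do not make every pivot sequence short. The system

$$x(t+1)=z(t),\qquad \tfrac13x(t)\le z(t)\le1-\tfrac13x(t),\qquad x(0)=0,$$

has bounded states, and the inputs $z(t)=\tfrac12$ have margin $\tfrac13$. Its feasible set is the Klee–Minty cube [15], which has an improving path through all $2^T$ vertices. Its diameter is $T$, so no bound for this class can be smaller than linear.

## CONCLUSION

For DLP problems with fixed rational matrices, bounded states and controls, and a uniform feasibility margin, pivot distances are polynomial in the planning period. The degree of the polynomial does not depend on the dimension of the state. Theorems 4.1 and 5.1 give corresponding estimates for time-varying systems under their controllability assumptions.

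Two stronger statements have not been proved. The first is a polynomial bound for all DLP problems of fixed dimensions, with no margin or controllability assumption. The second is a polynomial bound for paths that improve the performance index at every pivot. The procedure of Section 7 also uses both ends of the path, so it is not a pivot rule for finding an unknown optimum.
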